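# Resonances and learning speed determine the stability margin of gradient-bounded policies on lightly damped oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Lavaei certify the stability of a learning controller from bounds on its partial derivatives. We determine how far these bounds can be enlarged for $n\ge2$ linear oscillators with a common damping rate $\varepsilon$, frequencies $\omega$ in a fixed band, and a policy that observes all positions but no velocities. Their semidefinite program certifies gradients of order $\varepsilon$. For time-invariant policies, we show that the true margin has order $\min_{k\in\mathbb Z^n\setminus\{0\}}(\varepsilon|k|+|k\cdot\omega|/|k|)$ for every $\omega$. This is typically $\varepsilon^{n/(n+1)}$, and its maximum over $\omega$ has order $\varepsilon^{1-1/n}$. We also prove upper and lower bounds for every learning speed, which match up to constant factors in the margin and the speed. They show that the semidefinite certificate has the optimal order once the speed reaches $\varepsilon$. Constants depend only on $n$ and the frequency band.

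**Key words.** Safe reinforcement learning, absolute stability, reversible systems, Diophantine approximation

**AMS subject classifications.** 93D09, 70K30, 11J13, 68T05

## 1. Introduction

A controller that learns on a physical plant needs a stability guarantee that survives its own updates. Jin and Lavaei [7] provide one by confining the partial derivatives of the policy to a box, which is validated by a semidefinite program (SDP). The guarantee uses neither the speed of learning nor the fact that a fixed policy repeats its action when it meets the same observation again. We ask how much larger the box can be when this information is used.

We answer the question for the plant

$$\ddot x_j+2\varepsilon\dot x_j+(\omega_j^2+\varepsilon^2)x_j=\mu_{t,j}(x)+e_j(t),\qquad j=1,\dots,n, \tag{1.1}$$

where $n\ge2$, $0<\varepsilon\le1$, and $\omega\in[1,\Lambda]^n$ for a fixed $\Lambda\ge2$. The map $\mu_t:\mathbb R^n\to\mathbb R^n$ is the policy at time $t$, and $e$ is the exploration signal. The open-loop poles are $-\varepsilon\pm\mathrm i\omega_j$. This is the modal form of a linearized swing network with positive definite stiffness and a small, uniform damping-to-inertia ratio. Swing networks are one of the two applications in [7].

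A symmetric bound on velocity gradients cannot exceed $2\varepsilon$, since the action $2\varepsilon\dot x$ cancels the damping. We therefore study position gradients.

For $\rho\ge0$ and $v\in[0,\infty]$, let $\mathcal P(\rho,v)$ be the set of policies that are $C^1$ in $(t,x)$ and satisfy

$$\mu_t(0)=0,\qquad |\partial_{x_l}\mu_{t,j}(x)|\le\rho,\qquad |\partial_t\mu_t(x)|\le v|x|.$$

We call $v$ the *learning speed*. Policies with $v=0$ are *frozen*. When $v=\infty$ the last condition is omitted, as in [7].

**Definition 1.1 (Stability margin).** The margin $\rho^*(\omega,\varepsilon,v)$ is the supremum of those $\rho$ for which every policy in $\mathcal P(\rho,v)$ gives (1.1), started at rest, a finite $L_2$ gain from $e$ to $(x,\dot x)$.

The margin is governed by the arithmetic quantity

$$R(\omega,\varepsilon,v)=\min_{k\in\mathbb Z^n\setminus\{0\}}\left\{\varepsilon|k|+\frac{(|k\cdot\omega|-v/\varepsilon)_+}{|k|}\right\}. \tag{1.2}$$

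**Theorem 1.2 (Main result).** *There is a constant $C=C(n,\Lambda)$ such that, for all $\omega\in[1,\Lambda]^n$, $\varepsilon\in(0,1]$ and $v\in[0,\infty]$,*

$$C^{-1}R(\omega,\varepsilon,Cv)\ \le\ \rho^*(\omega,\varepsilon,v)\ \le\ C\,R(\omega,\varepsilon,v/C).$$

*At the lower bound, every admissible policy has $L_2$ gain at most $C/\varepsilon$. At the upper bound, some smooth admissible policy sustains a nonzero periodic solution or equilibrium with $e=0$.*

The SDP certifies gradients of order $\varepsilon$ for every $\omega$. On the family (1.1), the theorem thus has the following consequences.

- **(a)** For frozen policies, the largest possible improvement over the SDP has order $\varepsilon^{-1/n}$.
- **(b)** For frozen policies and almost every $\omega$, the improvement is $\varepsilon^{-1/(n+1)+o(1)}$ as $\varepsilon\to0$.
- **(c)** For badly approximable $\omega$, the frozen margin keeps its order up to the speed $\varepsilon^{2n/(n+1)}$. For every $\omega$, at most a constant factor can be gained when $v\ge\varepsilon$.

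The two terms in (1.2) are the two costs of destabilization. To cancel damping, a policy must infer velocities from positions. It can do so on a resonance $k\cdot\omega=0$, using gradients of order $\varepsilon|k|$. Moving the frequencies onto that resonance takes gradients of order $|k\cdot\omega|/|k|$, and time variation can absorb a mismatch of order $v/\varepsilon$. The main task is to show that no policy does better. We use time reversal for this, because gradient bounds do not supply the smoothness needed for normal forms.

Section 2 collects the tools and discusses earlier work. Section 3 proves the theorem and compares it with the SDP. Section 4 evaluates the margin for extremal, random and badly approximable frequencies, and Section 5 concludes.

## 2. Preliminary

Throughout, $|\cdot|$ is the Euclidean norm and $\mathbf 1_j$ is the $j$th standard basis vector. Unless stated otherwise, the constants $c,C>0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $n$ and $\Lambda$. Note that $R\ge\varepsilon$ and that $R$ is nonincreasing in $v$.

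### 2.1. The semidefinite certificate

Put $X=(x,\dot x)$. Let $\xi_{jl}=\rho$ when $X_l$ is a position, and $\xi_{jl}=0$ otherwise. For $V(X)=X^\top PX$, let $\dot V$ be the derivative along (1.1) with $\mu_{t,j}$ replaced by $(Wq)_j=\sum_{l=1}^{2n}q_{jl}$. The SDP of [7] asks for $P\succeq0$, $\lambda_{jl}\ge0$ and $\gamma>0$ such that

$$\dot V+\sum_{j,l}\lambda_{jl}(\xi_{jl}^2X_l^2-q_{jl}^2)+\gamma^{-1}|X|^2-\gamma|e|^2 \tag{2.1}$$

is negative definite in $(X,q,e)$. Let $\rho_{\rm SDP}$ be the supremum of the feasible $\rho$.

Any $\mu\in\mathcal P(\rho,\infty)$ can be written pointwise as $Wq$ with $|q_{jl}|\le\xi_{jl}|X_l|$. Integrating (2.1), as in [7], therefore gives

$$\rho_{\rm SDP}\le\rho^*(\omega,\varepsilon,\infty). \tag{2.2}$$

### 2.2. Complex coordinates and time reversal

Set $z_j=\omega_jx_j-\mathrm i(\dot x_j+\varepsilon x_j)$ and $\Omega=\operatorname{diag}(\omega)$. Then $|x|\le|z|\asymp|X|$, and (1.1) becomes

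$$\dot z=(-\varepsilon+\mathrm i\Omega)z+f_t(z)-\mathrm ie,\qquad f_t(z)=-\mathrm i\mu_t(\Omega^{-1}\operatorname{Re}z). \tag{2.3}$$

The map $f_t$ is Lipschitz with constant $L=n\rho$, and $|f_t(z)-f_s(z)|\le v|t-s||z|$.

We will compare (2.3) with the frozen, undamped equation

$$\dot Z=\mathrm i\Omega Z+f(Z),\qquad f(0)=0,\quad f(\bar Z)=-\overline{f(Z)},\quad \operatorname{Lip}f\le L. \tag{2.4}$$

Each $f_t$ meets these conditions. Let $\Phi_t$ be the flow of (2.4), and let $E_\theta=\operatorname{diag}(\mathrm e^{\mathrm i\theta_j})$. Gronwall's inequality in rotating coordinates yields

$$|\Phi_ta-\Phi_tb-E_{t\omega}(a-b)|\le2L|t||a-b|\qquad(L|t|\le1). \tag{2.5}$$

In particular, $\Phi_t$ is $3$-Lipschitz for such $t$. Uniqueness of solutions gives the reversal identity

$$\Phi_t\bar a=\overline{\Phi_{-t}a}. \tag{2.6}$$

### 2.3. Lattice approximation

Dirichlet's pigeonhole argument gives, for every real $N\ge1$, an integer vector $k$ with

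$$0<|k|\le CN,\qquad |k\cdot\omega|\le CN^{1-n}. \tag{2.7}$$

We also use basis reduction: a Euclidean lattice of rank at most $n$ has a basis whose lengths have product at most $H=2^{n(n-1)/4}$ times its covolume [10]. The following form of Kronecker's theorem is a standard consequence.

**Lemma 2.1.** *Let $\Gamma$ be a lattice spanning a subspace $\mathcal V\subset\mathbb R^n$, with dual $\Gamma^*=\{m\in\mathcal V:m\cdot\Gamma\subset\mathbb Z\}$. Given $w\in\mathcal V$ and $T,\eta>0$, put $\|m\|^2=T^2(m\cdot w)^2+\eta^2|m|^2$. Then $\Gamma^*$ has a basis $(k^j)$ such that every $\theta\in\mathcal V$ can be written as $\theta=2\pi p+\tau w+r$, with $p\in\Gamma$ and*

$$\max\{|\tau|/T,\ |r|/\eta\}\le H\sum_j\frac{\operatorname{dist}(k^j\cdot\theta,2\pi\mathbb Z)}{\|k^j\|}.$$

*Proof.* Take a reduced basis for $\|\cdot\|$, and let $(p^j)$ be the dual basis of $\Gamma$. In this norm, $k^j$ is at distance at least $\|k^j\|/H$ from the span of the other basis vectors. The dual norm of $p^j$ is therefore at most $H/\|k^j\|$.

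Round the coefficients in $\theta=\sum_j(k^j\cdot\theta)p^j$ to $2\pi\mathbb Z$. The dual norm of the remainder $y$ is at most the stated right-hand side. That dual norm equals $\min\{(\alpha^2+|b|^2)^{1/2}:y=\alpha Tw+\eta b\}$, which gives $\tau$ and $r$. ∎

### 2.4. Related work

Dynamic multipliers [15] are the usual way to exploit time invariance of a nonlinearity. Their multivariable form needs a potential structure [12], which the policies considered here lack. Kharitenko [8] recently showed, by a discrete-time example, that these multipliers are not necessary for stability even with one scalar nonlinearity. The necessity analysis in [7] concerns a larger class of operators and does not determine $\rho^*$.

Two lightly damped modes already appear in the work of Fitts [5] on the Kalman conjecture. The closest results we know are those of Heath, Carrasco and Zhang [6], who obtain limitations on multipliers at rationally related frequencies, and Seiler and Carrasco [13], who construct destabilizing nonlinearities by interpolating periodic signals. Both treat scalar loops. Section 3.3 also uses interpolation. Destabilization by linear positional forces at equal frequencies is classical in mechanics [9], and corresponds to $k=\mathbf 1_j-\mathbf 1_l$.

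Several ideas come from dynamical systems. An orbit of a reversible system that meets the fixed set of the reversal twice is periodic [14], and Lemma 3.3 is an approximate version of the reflection argument behind this. Filling times of linear flows are estimated through resonances in [1]. Approximation by periodic frequency vectors is due to Lochak [11]; see also [2]. Normal-form estimates for dissipative, nearly integrable systems, such as [4], require much more regularity than a gradient bound.

We are not aware of earlier matching bounds for the margin in Definition 1.1, even for $n=2$ and $v=0$.

## 3. Main results

We first show that, away from resonances, every trajectory of (2.4) soon comes almost to rest and then retraces its path. This gives the lower bound in Theorem 1.2. We then construct policies that give the upper bound.

### 3.1. Approximate reversal of trajectories

In this subsection, $L,T>0$, $0<\eta\le1$ and $K\ge1$ satisfy

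$$KLT\le1,\qquad |m\cdot\omega|\ge KL|m|+1/T\quad\text{for all }m\in\mathbb Z^n\text{ with }0<|m|\le3/\eta. \tag{3.1}$$

Under this condition, at most one combination of the phases moves slowly.

**Lemma 3.1.** *Assume (3.1), and put $T_0=\min\{T,\eta/L\}$. There is $k\in\mathbb Z^n$, possibly zero, with $|k|\le1/\eta$ and the following property. Whenever $k\cdot\theta\in2\pi\mathbb Z$, some $|\tau|\le CT_0$ satisfies $\operatorname{dist}(\theta-\tau\omega,2\pi\mathbb Z^n)\le C\eta$.*

*Proof.* Apply Lemma 2.1 with $\Gamma=\mathbb Z^n$, $w=\omega$ and parameters $T_0,\eta$. Call a basis vector *short* if $\|k^j\|<1$. A short vector satisfies $|k^j|<1/\eta$ and $|k^j\cdot\omega|<1/T_0$. If one exists, (3.1) forces $T_0=\eta/L$.

Suppose that two basis vectors are short. Their span contains a vector of length $2/\eta$ orthogonal to $\omega$. Rounding its two coefficients to the nearest integers gives $m\in\mathbb Z^n$ with

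$$1/\eta<|m|<3/\eta,\qquad |m\cdot\omega|<L/\eta<L|m|.$$

This contradicts (3.1).

Let $k$ be the short basis vector if there is one, and zero otherwise. When $k\cdot\theta\in2\pi\mathbb Z$, the sum in Lemma 2.1 is at most $n\pi$. ∎

The slow phase $\sum_lk_l\arg Z_l$ need not rotate, because an oscillator of small amplitude can lock to the others. The second case in the next proof deals with this possibility.

**Lemma 3.2.** *There are constants $K_0,C_1$ such that, if (3.1) holds with $K\ge K_0$, then for every $a\in\mathbb C^n$ some $|t|\le C_1T$ satisfies $|\operatorname{Im}\Phi_ta|\le C_1\eta|a|$.*

*Proof.* The case $a=0$ is trivial. By rescaling $f$, assume $|a|=1$. All times below are $O(T)$, so (2.5) applies when $K_0$ is large.

*Reduction.* Take $k$ from Lemma 3.1, and define

$$G=\{E_\theta:k\cdot\theta\in2\pi\mathbb Z\},\qquad S=\{hb:h\in G,\ b\in\mathbb R^n\}.$$

For each $h\in G$, Lemma 3.1 and (2.5) give $|\tau|\le CT$ with $|\Phi_\tau b-hb|\le C\eta|b|$ for all $b\in\mathbb C^n$. Since $\Phi_t$ commutes with $\Phi_\tau$,

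$$|\Phi_t(hb)-h\Phi_tb|\le C\eta|b|\qquad(|t|\le2\pi T). \tag{3.2}$$

It suffices to find $|t|\le2\pi T$ with $\operatorname{dist}(\Phi_ta,S)=O(\eta)$. Some $h\in G$ then brings $\Phi_ta$ within $O(\eta)$ of $\mathbb R^n$, and the corresponding time $t+\tau$ proves the lemma.

If $k=0$, then $S=\mathbb C^n$ and we are done. Otherwise put $D=k\cdot\omega$ and $t_1=\pi/|D|$. By (3.1),

$$t_1\le\pi T,\qquad L|k|t_1\le\pi/K. \tag{3.3}$$

Let $J$ be the support of $k$, and choose $j\in J$ with $|a_j|$ minimal. Changing the sign of $k$, assume $k_j>0$. By (3.2), we may replace $a$ by $ha$ for any $h\in G$. We can thus arrange that $a_l$ is real and nonnegative for all $l\ne j$.

Write $Z(t)=\Phi_ta$. Suppose, for a contradiction, that

$$\operatorname{dist}(Z(t),S)>B\eta\qquad\text{for all }|t|\le2t_1, \tag{3.4}$$

where $B$ is a large constant. Put $\sigma=1/K+1/B$. The implicit constants below do not depend on $K$ or $B$.

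*The larger oscillators rotate almost freely.* For $l\in J$, rotating $a_l$ by an angle of at most $\pi/|k_l|$ places $a$ in $S$. Hence (3.4) gives

$$\eta\le\frac{\pi|a_l|}{B|k_l|}\qquad(l\in J). \tag{3.5}$$

By (2.5) and (3.2), for $h\in G$ and $|t|\le2t_1$,

$$|(h-I)(Z(t)-E_{t\omega}a)|\le2L|t||(h-I)a|+C\eta. \tag{3.6}$$

For $l\in J\setminus\{j\}$, use $h=E_\theta$ with $\theta_l=\pi$, $\theta_j=-\pi k_l/k_j$, and all other angles zero. Then $|(h-I)a|\le4|a_l|$. The $l$th coordinate of (3.6), together with (3.3) and (3.5), yields

$$Z_l(t)=\mathrm e^{\mathrm i\omega_lt}a_l\bigl(1+O(\sigma/|k_l|)\bigr). \tag{3.7}$$

*Case 1: $k_j\ge2$.* The rotation of coordinate $j$ alone through the angle $2\pi\lfloor k_j/2\rfloor/k_j\in[2\pi/3,\pi]$ belongs to $G$. Using it in (3.6) proves (3.7) for $l=j$ too.

A continuous branch of $\sum_{l\in J}k_l\arg Z_l(t)$ therefore equals a constant plus $Dt+O(\sigma)$. It changes by more than $2\pi$ on $[-2t_1,2t_1]$ when $\sigma$ is small. It thus meets $2\pi\mathbb Z$, and at that time $Z(t)\in S$. This contradicts (3.4).

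*Case 2: $k_j=1$.* For $l\in J\setminus\{j\}$, use (3.6) with $\theta_j=\pi$, $\theta_l=-\pi/k_l$, and all other angles zero. Its $j$th coordinate gives

$$|Z_j(t)|\le|a_j|+O(\sigma a_l)\le2a_l. \tag{3.8}$$

Define

$$U(b)=\prod_{l\in J\setminus\{j\}}(b_l/|b_l|)^{k_l},\qquad \zeta(b)=b_jU(b),$$

where an empty product equals one. By (3.7), $\zeta(Z(t))$ is defined and continuous. Moreover, $\zeta(\bar b)=\overline{\zeta(b)}$, and $b\in S$ whenever $\zeta(b)$ is real. By (3.4), $\operatorname{Im}\zeta(Z(t))$ therefore keeps the sign of $y=\operatorname{Im}a_j\ne0$.

Put $b=Z(t_1)$ and $b'=\overline{Z(-t_1)}=\Phi_{t_1}\bar a$. Since $a-\bar a=2\mathrm iy\mathbf 1_j$, (2.5) gives

$$b-b'=2\mathrm iy\,\mathrm e^{\mathrm i\omega_jt_1}\mathbf 1_j+r,\qquad |r|=O(\sigma|y|/|k|).$$

By (3.7), $U(b)=\mathrm e^{\mathrm i(D-\omega_j)t_1}+O(\sigma)$, and $|b_l|,|b_l'|\ge a_l/2$ for $l\in J\setminus\{j\}$. With (3.8), this implies

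$$|b_j'|\,|U(b)-U(b')|\le\sum_{l\in J\setminus\{j\}}2a_l\,|k_l|\,\frac{4|r|}{a_l}=O(\sigma|y|).$$

Consequently,

$$\zeta(b)-\zeta(b')=(b_j-b_j')U(b)+b_j'\bigl(U(b)-U(b')\bigr)=2\mathrm iy\,\mathrm e^{\mathrm iDt_1}+O(\sigma|y|).$$

Since $\mathrm e^{\mathrm iDt_1}=-1$, taking imaginary parts gives

$$\operatorname{Im}\zeta(Z(t_1))+\operatorname{Im}\zeta(Z(-t_1))=-2y+O(\sigma|y|).$$

Both terms on the left have the sign of $y$, which is impossible for small $\sigma$. Thus (3.4) fails once $B$ and $K_0$ are large constants. ∎

**Lemma 3.3.** *After enlarging $K_0$, there is a constant $C_2$ such that, if (3.1) holds with $K\ge K_0$, then for every $a$ some $s\in[T,C_2T]$ satisfies*

$$|\Phi_sa|\le(1+C_2L\eta T)|a|.$$

*Proof.* Write $Z(t)=\Phi_ta$, and apply Lemma 3.2 to $Z((C_1+1)T)$. This gives $t_*\in[T,(2C_1+1)T]$ with $|\operatorname{Im}Z(t_*)|\le C\eta|a|$. By (2.5) and (2.6),

$$|Z(t_*+t)-\overline{Z(t_*-t)}|\le C\eta|a|\qquad(0\le t\le t_*).$$

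The derivative of $|Z|^2$ is $p(Z)$, where $p(b)=2\operatorname{Re}(b^*f(b))$. This function satisfies $p(\bar b)=-p(b)$ and is $12L|a|$-Lipschitz on the ball of radius $3|a|$. Hence

$$|Z(2t_*)|^2-|a|^2=\int_0^{t_*}\Bigl[p(Z(t_*+t))-p\bigl(\overline{Z(t_*-t)}\bigr)\Bigr]dt\le CL\eta T|a|^2.$$

Take $s=2t_*$. ∎

### 3.2. Stability below the margin

Lemma 3.3 limits the average growth rate caused by a frozen policy to $O(L\eta)$. We now restore damping, learning and exploration.

**Theorem 3.4.** *There is a constant $A\ge2$ such that, if $5An\rho\le R(\omega,\varepsilon,Av)$, then every policy in $\mathcal P(\rho,v)$ gives*

$$|z(t)|\le C\mathrm e^{-\varepsilon t/2}|z(0)|+C\int_0^t\mathrm e^{-\varepsilon(t-\tau)/2}|e(\tau)|\,d\tau. \tag{3.9}$$

*In particular, the $L_2$ gain is $O(1/\varepsilon)$.*

*Proof.* If $L=n\rho\le\varepsilon/2$, then (3.9) follows directly from (2.3). Assume $L>\varepsilon/2$. This forces $v<\infty$, since $R(\omega,\varepsilon,\infty)=\varepsilon$. Set

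$$\eta=\frac{\varepsilon}{AL},\qquad \frac1T=AL+\frac{Av}{\varepsilon}.$$

Then $\eta\le1$, $LT\le1/A$, $\varepsilon T\le2/A$ and $vT\le\varepsilon/A$.

If $m\in\mathbb Z^n$ and $0<|m|\le3/\eta$, then $\varepsilon|m|\le3AL$. The hypothesis on $R$ therefore gives

$$|m\cdot\omega|\ge2AL|m|+Av/\varepsilon\ge AL|m|+1/T.$$

Thus (3.1) holds with $K=A$. We take $A\ge\max\{K_0,2C_2\}$.

Fix a time $t_0$. Put $a=z(t_0)$ and $f=f_{t_0}$, and take $s$ from Lemma 3.3. Note that $\varepsilon s\le1$ and $Ls\le1$. For $0\le t\le s$, the function $w(t)=\mathrm e^{-\varepsilon t}\Phi_ta$ solves the unforced equation (2.3), started at $t_0$, up to the defect

$$|f_{t_0+t}(w)-\mathrm e^{-\varepsilon t}f(\Phi_ta)|\le(v+2L\varepsilon)\,t\,|\Phi_ta|\le C\varepsilon|a|/A.$$

Here $C$ is independent of $A$. Gronwall's inequality and Lemma 3.3 give

$$|z(t_0+s)|\le\bigl(\mathrm e^{-\varepsilon s}+C\varepsilon s/A\bigr)|a|+3\int_{t_0}^{t_0+s}|e|\le\mathrm e^{-\varepsilon s/2}|a|+3\int_{t_0}^{t_0+s}|e|,$$

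provided that $A$ is large. At intermediate times, $|z(t_0+t)|\le3|a|+3\int_{t_0}^{t_0+t}|e|$.

Start at $t_0=0$ and repeat the step from each endpoint. The step lengths lie in $[T,1/\varepsilon]$, so the estimates combine to give (3.9). Young's inequality gives the gain bound. ∎

The proof uses only the Lipschitz estimates following (2.3). It therefore also covers nonsmooth policies, such as ReLU networks, that vanish at zero and obey those estimates.

### 3.3. Construction of destabilizing policies

We first move the frequencies to a nearby resonant vector of controlled period.

**Lemma 3.5.** *Suppose that $\delta>0$ and $|k^0\cdot\omega|\le\delta|k^0|$ for some $k^0\in\mathbb Z^n\setminus\{0\}$. Then there are $k\in\mathbb Z^n$, $\nu\in\mathbb R^n$ and $0<T\le C/\delta$ with*

$$0<|k|\le|k^0|,\qquad k\cdot\nu=0,\qquad T\nu\in2\pi\mathbb Z^n,\qquad|\nu-\omega|\le3\delta.$$

*Proof.* Let $k$ be a shortest nonzero integer vector with $|k\cdot\omega|\le\delta(|k|+1)$. Let $w$ be the orthogonal projection of $\omega$ onto $k^\perp$, so that $|w-\omega|\le2\delta$. Put $\Gamma=\mathbb Z^n\cap k^\perp$. Its dual $\Gamma^*$ is the projection of $\mathbb Z^n$ onto $k^\perp$.

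We claim that $(m\cdot w/\delta)^2+|m|^2\ge1/4$ for every nonzero $m\in\Gamma^*$. If not, choose $|\alpha|\le1/2$ with $k'=m+\alpha k\in\mathbb Z^n$. Then $0<|k'|^2<(1+|k|^2)/4<|k|^2$, and

$$|k'\cdot\omega|\le\delta/2+|\alpha|\delta(|k|+1)\le\delta(|k'|+1).$$

This contradicts the choice of $k$.

Put $H'=2\pi nH$. Apply Lemma 2.1, with parameters $1/\delta$ and $1$, to $\theta=(2H'/\delta)w$. It gives $2\pi p=Tw-r$ with $p\in\Gamma$, $T\in[H'/\delta,3H'/\delta]$ and $|r|\le H'$. The vector $\nu=2\pi p/T$ lies within $\delta$ of $w$ and has the required properties. ∎

**Proposition 3.6.** *There are constants $c_3,C_3$ with the following property. Suppose that $k\in\mathbb Z^n\setminus\{0\}$, $T>0$, $T\nu\in2\pi\mathbb Z^n$, $|\nu-\omega|\le1/2$ and $\varepsilon|k|T\le c_3$. Then some smooth policy in*

$$\mathcal P\bigl(C_3(|\nu-\omega|+\varepsilon|k|),\ C_3\varepsilon|k\cdot\nu|\bigr)$$

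*gives (1.1) a nonzero $T$-periodic solution with $e=0$.*

*Proof.* Set the positions and actions outside the support of $k$ to zero. We may then assume that every $k_j\ne0$, allowing dimension one. Sines and cosines of vectors are taken coordinatewise.

*Step 1: recovering velocities.* For small $\kappa>0$, let $\mathcal G$ be the set of $\theta\in(\mathbb R/2\pi\mathbb Z)^n$ such that

$$|\sin\theta_j|\ge\kappa,\qquad|\cos\theta_j|\ge\kappa,\qquad|\mathrm e^{\mathrm ik\cdot\theta}-\mathrm e^{\mathrm ik\cdot\Xi\theta}|\ge\kappa$$

for all $j$ and all diagonal sign matrices $\Xi\ne I$. Each $k-\Xi k$ is a nonzero integer vector, so $(k-\Xi k)\cdot\theta$ is uniform on the circle when $\theta$ is uniform. The complement of $\mathcal G$ thus has normalized measure $O(\kappa)$, uniformly in $k$.

Put $\Psi(\theta)=(|k|\cos\theta,\mathrm e^{\mathrm ik\cdot\theta})$. We claim that

$$|\sin\theta-\sin\theta'|\le C\kappa^{-2}|\Psi(\theta)-\Psi(\theta')|\qquad(\theta,\theta'\in\mathcal G). \tag{3.10}$$

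Write $d=|\Psi(\theta)-\Psi(\theta')|$ and take representatives in $(-\pi,\pi)^n$. Choose $\Xi$ so that $\theta$ and $\Xi\theta'$ have the same signs. Between corresponding coordinates we have $|\sin|\ge\kappa$, so $|\theta-\Xi\theta'|\le d/(\kappa|k|)$. If $\Xi=I$, this proves (3.10). Otherwise,

$$\kappa\le|\mathrm e^{\mathrm ik\cdot\theta'}-\mathrm e^{\mathrm ik\cdot\Xi\theta'}|\le d+d/\kappa.$$

Hence $d\ge\kappa^2/2$, and (3.10) follows again.

A real Lipschitz function on a subset of Euclidean space extends to the whole space with the same constant (McShane's theorem; see [3]). Extend each coordinate of $\Psi(\theta)\mapsto\sin\theta$ to a function of $(y,\chi)\in\mathbb R^n\times\mathbb C$, and clip it to $[-1,1]$. Multiply by a radial cutoff that vanishes for $|y|\le\kappa|k|/2$ and equals one for $|y|\ge\kappa|k|$. Then mollify at a sufficiently small scale.

This produces a smooth $F:\mathbb R^n\times\mathbb C\to[-1,1]^n$, with a Lipschitz constant $M_\kappa\ge1$ independent of $k$, such that

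$$|F(\Psi(\theta))-\sin\theta|\le\kappa\ \text{ on }\mathcal G,\qquad F(y,\chi)=0\ \text{ for }|y|\le\kappa|k|/4.$$

By averaging over $\varphi$, choose it so that $\theta(t)=\varphi+t\nu$ spends a fraction $O(\kappa)$ of its period outside $\mathcal G$. Define $F_t(x)=F(|k|x,\mathrm e^{\mathrm ik\cdot\theta(t)})$. This map is $T$-periodic in $t$, vanishes for $|x|\le\kappa/4$, and satisfies

$$\operatorname{Lip}F_t\le M_\kappa|k|,\qquad|\partial_tF_t(x)|\le(4M_\kappa/\kappa)|k\cdot\nu||x|. \tag{3.11}$$

*Step 2: closing the orbit.* Let $\mathcal K$ be the closed convex set of $T$-periodic $C^1$ functions $w$ with $|w(t)|,|\dot w(t)|\le\kappa/(M_\kappa|k|)$. For $w\in\mathcal K$, put $x=\cos\theta+w$. Then $|F_t(x)-\sin\theta|\le2\kappa$ whenever $\theta(t)\in\mathcal G$.

Write $\langle\cdot\rangle$ for the average over $[0,T]$. Since $\nu_j\ge1/2$ and $T\nu_j\in2\pi\mathbb Z$,

$$\begin{pmatrix}\langle x_j\cos\theta_j\rangle&\langle F_{t,j}(x)\cos\theta_j\rangle\\ \langle x_j\sin\theta_j\rangle&\langle F_{t,j}(x)\sin\theta_j\rangle\end{pmatrix}=\tfrac12I+O(\kappa).$$

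Fix $\kappa$, depending only on $n$, so that these matrices have inverses of norm at most $4$. There are then unique numbers $\alpha_j,\beta_j$ for which

$$g_j=\alpha_jx_j+\beta_jF_{t,j}(x)-2\varepsilon\dot x_j$$

is orthogonal to $\cos\theta_j$ and $\sin\theta_j$. They depend continuously on $w$, and $\alpha_j,\beta_j,g_j$ are all $O(\varepsilon)$. Define

$$\widetilde w_j(t)=\nu_j^{-1}\int_0^t\sin(\nu_j(t-\tau))\,g_j(\tau)\,d\tau.$$

By orthogonality, $\widetilde w$ and its derivative vanish at $T$, as they do at $0$. So $\widetilde w$ is $T$-periodic. Both it and its derivative are $O(\varepsilon T)$, and hence $\widetilde w\in\mathcal K$ if $c_3$ is small.

The map $w\mapsto\widetilde w$ is continuous in the $C^1$ norm. Its image has uniformly bounded second derivatives and is therefore relatively compact. Schauder's theorem gives a fixed point.

At the fixed point, $x\not\equiv0$ and $\ddot x_j+\nu_j^2x_j=g_j$. Fix the corresponding numbers $\alpha_j,\beta_j$. Then $x$ solves (1.1) with $e=0$ under the policy

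$$\mu_{t,j}(x)=(\omega_j^2+\varepsilon^2-\nu_j^2+\alpha_j)x_j+\beta_jF_{t,j}(x).$$

The gradient and speed bounds follow from (3.11). ∎

*Proof of Theorem 1.2.* The lower bound and the gain estimate follow from Theorem 3.4 and the monotonicity of $R$ in $v$.

For the upper bound, let $k^0$ attain $R_0=R(\omega,\varepsilon,v/(4C_3))$. Then

$$\varepsilon|k^0|\le R_0,\qquad|k^0\cdot\omega|\le R_0|k^0|+\frac{v}{4C_3\varepsilon}. \tag{3.12}$$

Put $\delta=BR_0$ for a large constant $B\ge2$. If $\delta>1/6$, the frozen policy $(\omega_1^2+\varepsilon^2)x_1\mathbf 1_1$ has gradient $O(\delta)$ and creates nonzero equilibria. Assume now that $\delta\le1/6$.

If $|k^0\cdot\omega|\le\delta|k^0|$, take $k,\nu,T$ from Lemma 3.5. For large $B$ we have $\varepsilon|k|T\le C/B\le c_3$. Since $k\cdot\nu=0$, Proposition 3.6 gives a frozen policy with gradient bound $O(\delta)$.

If $|k^0\cdot\omega|>\delta|k^0|$, then (3.12) gives $|k^0\cdot\omega|\le v/(2C_3\varepsilon)$. Round $\omega$ to a vector $\nu\in(\delta/\sqrt n)\mathbb Z^n$ with $|\nu-\omega|\le\delta$. Take $k=k^0$ and $T=2\pi\sqrt n/\delta$. Again $\varepsilon|k|T\le c_3$, and

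$$|k\cdot\nu|\le2|k\cdot\omega|\le\frac{v}{C_3\varepsilon}.$$

Proposition 3.6 gives a policy with gradient bound $O(\delta)$ and speed at most $v$.

In every case, a smooth policy in $\mathcal P(CR_0,v)$ sustains a nonzero periodic solution or equilibrium. Multiply this solution by a smooth function that vanishes near $t=0$ and equals one for $t\ge1$. The product is the response from rest to a bounded exploration signal supported in $[0,1]$. It has infinite energy, so the gain is infinite. ∎

### 3.4. Conservatism of the semidefinite certificate

**Proposition 3.7.** *For every $\omega\in[1,\Lambda]^n$, $\varepsilon\in(0,1]$ and $v\ge\varepsilon$,*

$$\frac{\varepsilon}{4n}\le\rho_{\rm SDP}\le\rho^*(\omega,\varepsilon,v)\le C\varepsilon.$$

*Proof.* Take $V=|z|^2$, $\lambda_{jl}=5n/\varepsilon$ and $\rho=\varepsilon/(4n)$. Since $|Wq|^2\le2n|q|^2$,

$$\dot V\le-2\varepsilon|z|^2+2|z||Wq+e|\le-\varepsilon|z|^2+(4n|q|^2+2|e|^2)/\varepsilon.$$

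The sum in (2.1) is at most $\frac5{16}\varepsilon|z|^2-5n|q|^2/\varepsilon$. Thus (2.1) is negative definite for large $\gamma$.

The middle inequality follows from (2.2). For the last one, let $C$ be the constant of Theorem 1.2. Taking $N$ to be a large constant in (2.7) gives a vector $k$ of bounded length with $|k\cdot\omega|\le1/C\le v/(C\varepsilon)$. Hence $R(\omega,\varepsilon,v/C)=O(\varepsilon)$. ∎

Testing only frozen linear policies errs in the opposite direction. Suppose that the frequencies are distinct and $n\rho<\min\{1,\frac12\min_{j\ne l}|\omega_j^2-\omega_l^2|\}$. For any real matrix $M$ with entries bounded by $\rho$, Gershgorin's theorem shows that $\Omega^2-M$ has real positive eigenvalues. All closed-loop poles under $\mu(x)=Mx$ then have real part $-\varepsilon$. The linear margin therefore stays bounded away from zero as $\varepsilon\to0$.

## 4. Examples

### 4.1. Frozen policies

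Write $\rho_0=\rho^*(\omega,\varepsilon,0)$. Theorem 1.2 gives $\rho_0\asymp R(\omega,\varepsilon,0)$.

**Corollary 4.1.**

*(i) For $0<\varepsilon\le1$, we have $\inf_\omega\rho_0\asymp\varepsilon$ and $\sup_\omega\rho_0\asymp\varepsilon^{1-1/n}$, where $\omega$ ranges over $[1,\Lambda]^n$.*

*(ii) If $\omega$ is uniform on $[1,\Lambda]^n$ and $s\ge1$, then*

$$\Pr\bigl(s^{-1}\le\rho_0/\varepsilon^{n/(n+1)}\le s\bigr)\ge1-Cs^{1-n}.$$

*(iii) For almost every $\omega$, we have $\rho_0=\varepsilon^{n/(n+1)+o(1)}$ as $\varepsilon\to0$.*

*Proof.* It suffices to prove the statements for $R=R(\omega,\varepsilon,0)$.

(i) We always have $R\ge\varepsilon$, and $R\le\sqrt2\,\varepsilon$ when $\omega_1=\omega_2$. Put $Q=\varepsilon^{-1/n}$. By (2.7), $R\le C(\varepsilon Q+Q^{1-n})=O(\varepsilon^{1-1/n})$.

For a matching example, take

$$\omega=(1,\ 1+Q^{-1},\ 1+Q^{-2},\ \dots,\ 1+Q^{1-n}).$$

If $\|k\|_1\ge Q/2$, then $\varepsilon|k|\ge c\varepsilon Q$. Otherwise write $k\cdot\omega=\sum_{j=0}^{n-1}m_jQ^{-j}$, where $m_0=\sum_lk_l$ and $m_j=k_{j+1}$ for $j\ge1$. Let $j$ be the first index with $m_j\ne0$. Then $|k\cdot\omega|\ge Q^{-j}/2$.

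If $j\le n-2$, this gives $|k\cdot\omega|/|k|\ge Q^{1-n}$. If $j=n-1$, then $k$ is a multiple of $\mathbf 1_n-\mathbf 1_1$, and the ratio equals $Q^{1-n}/\sqrt2$. Thus $R\ge c\varepsilon^{1-1/n}$.

(ii) Put $N=\varepsilon^{-1/(n+1)}$, so that $\varepsilon N=N^{-n}=\varepsilon^{n/(n+1)}$. For each $k\ne0$ we have $\Pr(|k\cdot\omega|\le\delta|k|)\le C\delta$. A union bound over $0<|k|\le N/s$ gives $\Pr(R\le N^{-n}/s)\le Cs^{-n-1}$.

The probability that some vector satisfying (2.7) has length at most $N/s$ is bounded by

$$\sum_{0<|k|\le N/s}CN^{1-n}/|k|\le Cs^{1-n}.$$

Outside this event, (2.7) gives $R\le CsN^{-n}$. Rescaling $s$ proves the claim.

(iii) Apply (ii) with $\varepsilon=2^{-m}$ and $s=m^2$, and use the Borel–Cantelli lemma. Between consecutive dyadic values of $\varepsilon$, the quantity $R$ changes by at most a factor of two. ∎

### 4.2. The effect of learning speed

Call $\omega$ *badly approximable* if $|k\cdot\omega|\ge b|k|^{1-n}$ for some $b>0$ and all nonzero integer vectors $k$. One example is $\omega_j=2^{(j-1)/n}$. Indeed, $k\cdot\omega$ is then a nonzero algebraic integer, its $n$ conjugates have a product of modulus at least one, and each conjugate is $O(|k|)$.

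**Corollary 4.2.** *If $\omega\in[1,\Lambda]^n$ is badly approximable, then for all $\varepsilon\in(0,1]$ and $v\in[0,\infty]$,*

$$\rho^*(\omega,\varepsilon,v)\asymp\max\Bigl\{\varepsilon,\ \min\bigl\{\varepsilon^{n/(n+1)},\ \varepsilon(\varepsilon/v)^{1/(n-1)}\bigr\}\Bigr\},$$

*with constants that also depend on $b$.*

*Proof.* Put $N_*=\min\{\varepsilon^{-1/(n+1)},(\varepsilon/v)^{1/(n-1)}\}$. Multiplying $v$ by a constant changes $N_*$ by a bounded factor. It therefore suffices to show that $R\asymp\varepsilon\max\{1,N_*\}$.

If $|k|\le cN_*$ with $c$ small, then $|k\cdot\omega|\ge2v/\varepsilon$. The second term of (1.2) is then at least $b|k|^{-n}/2\ge b\varepsilon N_*/2$. For the remaining $k$, the first term is at least $c\varepsilon N_*$. Together with $R\ge\varepsilon$, this gives the lower bound.

For the upper bound, apply (2.7) with $N=B\max\{1,N_*\}$ and $B$ large. Bad approximability forces $|k|\ge cN$. If $N_*=(\varepsilon/v)^{1/(n-1)}$, the second term of (1.2) vanishes. Otherwise it is $O(N^{-n})=O(\varepsilon N_*)$. The first term is $O(\varepsilon N)$ in both cases. ∎

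For the fourth-order plant with $\omega=(1,\sqrt2)$, the results read as follows.

| Policy class or test | Order of the largest admissible gradient bound |
|---|---|
| Frozen linear policies | $1$ |
| Nonlinear policies, $0\le v\le\varepsilon^{4/3}$ | $\varepsilon^{2/3}$ |
| Nonlinear policies, $\varepsilon^{4/3}\le v\le\varepsilon$ | $\varepsilon^2/v$ |
| Nonlinear policies, $v\ge\varepsilon$ | $\varepsilon$ |
| SDP of [7] | $\varepsilon$ |

## 5. Conclusions

For uniformly damped oscillators under full position feedback, the order of the largest safe gradient bound is set by the integer near-relations among the frequencies and by the learning speed. The Jin–Lavaei certificate has the right order for fast learning. For frozen policies it can be improved by a factor of order $\varepsilon^{-1/n}$, and no sound certificate gains a larger order on this family.

We have not tracked how the constants grow with $n$. Theorem 3.4 remains valid when each agent observes only some positions, but it need not be sharp there. Finding the margin for a general communication graph, or for unequal damping rates, remains open.
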